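# ROBUSTNESS, SLOWLY SHRINKING NEIGHBORHOODS, AND THE CHOICE OF DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Hellinger distance estimator of a moment restriction model is known to be asymptotically minimax over Hellinger neighborhoods whose radius is of order $n^{-1/2}$ and in which a moment of order $\eta>2$ stays bounded. This paper studies general minimum divergence estimators over such neighborhoods, at every radius that tends to zero. We consider smooth overidentified models with iid data in which one observation can produce an arbitrary large moment vector, nearly constant in the parameter, as in linear instrumental variables regression. A minimum divergence estimator is minimax at all vanishing radii if and only if its divergence grows at least as fast as the power $\eta/(\eta-1)$ of a large weight. Continuous updating is therefore always minimax, and so is two-step GMM. The Hellinger, empirical likelihood and exponential tilting estimators are not, and we find their limiting maximum risk exactly. The Hellinger estimator is minimax up to a sharp critical radius of order $n^{-1/\eta}$. For empirical likelihood this radius is half as large, and for exponential tilting it is larger by a logarithmic factor.

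*Keywords:* Empirical Likelihood, GMM, Hellinger Distance, Robust Estimation.

## 1. Introduction

Let $g:\mathcal X\times\Theta\to\mathbb R^m$ be a known function, with $\Theta\subset\mathbb R^p$ and $m>p$. A moment restriction model links a probability measure $P_0$ to a parameter $\theta_0$ through

$$E_{P_0}[g(x,\theta_0)]=0. \tag{1.1}$$

The data are drawn from a measure $Q$ that lies within Hellinger distance $\varepsilon_n$ of $P_0$. Many estimators are efficient when $Q=P_0$, among them GMM (Hansen (1982)), continuous updating (CUE), empirical likelihood (EL), exponential tilting (ET) and the minimum Hellinger distance estimator (MHDE). We ask which of them is least damaged when $Q\neq P_0$.

The classical answer comes from parametric models. Beran (1977) showed that the MHDE is both robust and efficient. Beran (1984) and Donoho and Liu (1988) drew a general lesson: the distance that one minimizes should not be stronger than the distance that measures contamination. Kitamura, Otsu and Evdokimov (2013), henceforth KOE, brought this program to (1.1). They proved that the MHDE has asymptotically minimax mean squared error when $\varepsilon_n=r/\sqrt n$ and a moment of $g$ of order $\eta>2$ is controlled under $Q$. From this result and their simulations they regarded the MHDE as the most robust member of the Cressie–Read family, and GMM and CUE as fragile.

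At radius $r/\sqrt n$, however, all of these estimators have the same limiting maximum risk. To rank them one must let the neighborhood shrink more slowly. This case is also of practical interest, because it describes a model that is a good approximation and yet is rejected by the test of overidentifying restrictions. Andrews, Chen and Tecchio (2026) argue that misspecification is the normal state of overidentified models.

This paper carries out the comparison for every sequence $\varepsilon_n\to0$. We work with smooth models in which large moment vectors can occur in every direction (Assumptions 3.1 and 3.2). The classical ranking is reversed.

* The minimax risk is asymptotic to $n^{-1}+4\varepsilon_n^2$ times the efficiency bound, and GMM attains it at every vanishing radius (Theorem 3.1).
* An estimator that minimizes an average of $\phi(w_i)$ over weights $w_i$ does so if and only if $\liminf_{w\to\infty}\phi(w)/w^{\eta/(\eta-1)}>0$ (Theorem 3.2). The divergence must therefore be *stronger* than the Hellinger distance.
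* For the MHDE, EL and ET, the limiting maximum risk is one explicit function of a rescaled radius (Theorem 3.3). It equals the minimax value up to a critical point, exceeds that value afterwards, and is unbounded.

An informal example shows the mechanism. Take $g=(y-\theta,z)'$, where $y$ and $z$ are uncorrelated with unit variances, and suppose the sample mean of $z$ is $\delta\gg n^{-1/2}$. Removing this violation by a smooth change of weights costs about $\delta^2/2$ in divergence. Now add one observation $(y,z)=(R,-4/\delta)$. The Hellinger criterion charges about $2s$ for moving mass $s$ onto it, however large $n$ is. Minimizing $\frac12(\delta-4s/\delta)^2+2s$ gives $s=\delta^2/8$, so the estimate moves by $R\delta^2/8$. A bounded $\eta$-th moment permits $R$ of order $n^{1/\eta}$, and the shift then dominates $\delta$ once $\delta\gg n^{-1/\eta}$. A quadratic criterion would charge $ns^2/2$ for the same move.

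Trouble with unbounded moments under a *fixed* misspecified law is well known. Following an observation of Imbens, Spady and Johnson (1998), Schennach (2007) showed that EL may cease to be $\sqrt n$-convergent, and Antoine and Dovonon (2021) showed the same for the MHDE. Schennach also pointed out that the EL weights concentrate on extreme observations. Ghosh and Chaudhuri (2019) quantified this for one constraint at a fixed parameter value. Chen, Hansen and Hansen (2024) describe a related degeneracy of these divergences in the population. The idea of weight concentration is taken from this literature. Those results do not concern the maximum risk for $\theta_0$, and they do not locate the radius at which local optimality is lost.

## 2. Preliminaries

The Hellinger distance is $H(P,Q)=\{\int(dP^{1/2}-dQ^{1/2})^2\}^{1/2}$. We write $\mathbb E_n$ for an average over $i=1,\dots,n$. Throughout, $\eta>2$ is fixed and $q=\eta/(\eta-1)\in(1,2)$.

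**Definition 2.1.** *A divergence is a convex, lower semicontinuous function $\phi:\mathbb R\to[0,\infty]$ that is finite on $(0,\infty)$, satisfies $\phi(w)\sim(w-1)^2/2$ as $w\to1$, and has $\inf_{w<0}\phi(w)/(w-1)^2>0$.*

The last condition holds in particular when negative weights are forbidden.

**Definition 2.2.** *A pair $(\theta,w)\in\Theta\times\mathbb R^n$ is feasible if $\mathbb E_n[w]=1$ and $\mathbb E_n[w\,g(x,\theta)]=0$. Its cost is $D=\mathbb E_n[\phi(w)]$. The minimum divergence estimator $\hat\theta_\phi$ is the first component of a feasible pair of least cost.*

Any measurable choice among minimizers is allowed, and the estimator is arbitrary if no feasible pair has finite cost. The Cressie–Read family, indexed as in Newey and Smith (2004), is

$$\phi_\gamma(w)=\frac{w^{1+\gamma}-1-(1+\gamma)(w-1)}{\gamma(1+\gamma)},\qquad w\ge0 .$$

The values $\gamma=-1,-\frac12,0$ give EL, the MHDE and ET, with limits taken where needed. The value $\gamma=1$, with negative weights allowed, gives CUE.

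One quantity summarizes the effect of the divergence. Let $w_n\ge2$ solve $\phi(w_n)=\max\{n\varepsilon_n^2,\phi(2)\}$, and put

$$A_n=\max_{2\le w\le w_n}\frac{w-1}{\phi(w)^{1/q}},\qquad \Delta_n=\varepsilon_n^{2/q}A_n . \tag{2.1}$$

Roughly, $\Delta_n$ is the largest shift in a sample moment that large weights can produce at cost $\varepsilon_n^2$.

The exact risk involves two further functions. Set $\Psi(x)=0$ for $0\le x\le1$, and

$$\Psi(x)=\max_{1\le\sigma\le x}\Big(1-\frac\sigma x\Big)\sqrt{\sigma^2-1}\qquad\text{for }x>1 .$$

The maximizer $\sigma(x)$ solves $x=2\sigma-1/\sigma$. For a random variable $M\ge0$, let

$$I(M)=\int_0^\infty-\log\Pr\{M\le t\}\,\eta t^{\eta-1}\,dt .$$

If $M$ is the largest point of a Poisson process on $(0,\infty)$ with intensity $\nu$, and is zero when there are no points, then $I(M)=\int t^\eta d\nu$. Define

$$\mathcal R(\rho)=\sup_{0\le\delta\le1}\ \sup_{I(M)\le1}E\Big[\Big(\sqrt{1-\delta^2}+\delta\,\Psi(\rho\delta M)\Big)^2\Big],\qquad \mathcal R(\infty)=\infty . \tag{2.2}$$

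**Lemma 2.1.** *On $[0,\infty)$ the function $\mathcal R$ is finite, nondecreasing and unbounded. There is a number $\rho^*\in[2,6)$, depending only on $\eta$, such that $\mathcal R(\rho)=1$ for $\rho\le\rho^*$ and $\mathcal R(\rho)>1$ for $\rho>\rho^*$.*

## 3. Robust Estimation Theory

The object of interest is a scalar $\tau(\theta)$. Let $\mu(\theta)=E_{P_0}[g(x,\theta)]$.

**Assumption 3.1.**

**(i)** *The observations are iid.*

**(ii)** *$\Theta$ is compact, and $\theta_0\in\operatorname{int}\Theta$ is the only zero of $\mu$.*

**(iii)** *For each $x$, $g(x,\cdot)$ is continuous on $\Theta$ and continuously differentiable on a closed ball $\mathcal N\subset\Theta$ centered at $\theta_0$.*

**(iv)** *There are a measurable function $F$ with $E_{P_0}[F^\eta]<\infty$ and a constant $C_0$ such that $\sup_\Theta|g(x,\theta)|\le F(x)$ and $\sup_{\mathcal N}|\partial g(x,\theta)/\partial\theta'|\le C_0F(x)$.*

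**(v)** *$G=E_{P_0}[\partial g(x,\theta_0)/\partial\theta']$ has rank $p<m$, and $E_{P_0}[g(x,\theta_0)g(x,\theta_0)']=I_m$.*

**(vi)** *$\tau$ is continuous on $\Theta$ and continuously differentiable near $\theta_0$, with gradient $\dot\tau\ne0$ at $\theta_0$.*

Given a nonsingular variance, the identity matrix in (v) is a normalization, because minimum divergence estimators are invariant to nonsingular linear transformations of $g$. If $g$ is affine in $\theta$, one may take $F=\sup_\Theta|g|$. Write $\Sigma=G'G$ and $B^*=\dot\tau'\Sigma^{-1}\dot\tau$.

The lower bounds for particular estimators need a sample space that contains outliers.

**Assumption 3.2.** *There is a function $\omega$, with $\omega(R)=o(R)$ as $R\to\infty$, such that for every sufficiently large $v\in\mathbb R^m$ some $x_v\in\mathcal X$ satisfies*

$$\sup_\Theta|g(x_v,\theta)-v|\le\omega(|v|),\qquad F(x_v)\le|v|+\omega(|v|).$$

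This assumption concerns the sample space and places no condition on the support of $P_0$. With $F=\sup_\Theta|g|$, it holds with bounded $\omega$ for minimum distance models $g=x-h(\theta)$ on $\mathcal X=\mathbb R^m$. It also holds with bounded $\omega$ for $g=z(y-X'\theta)$ with unrestricted instruments: take $z=v/|v|$, $y=|v|$ and $X$ bounded. If the first instrument is a constant, change $v_1$ by at most $|v|^{2/3}$ to make $|v_1|\ge|v|^{2/3}$, and take $y=v_1$, $z=v/v_1$ and the endogenous regressors zero. This gives $\omega(R)=O(R^{2/3})$.

Fix $K>E_{P_0}[F^\eta]$, and let

$$\kappa=K-E_{P_0}[F^\eta],\qquad \mathcal F=\{Q:E_Q[F^\eta]\le K\}.$$

For a positive sequence $\varepsilon_n\to0$, put $a_n=(n^{-1}+4\varepsilon_n^2)^{1/2}$. Let $\mathcal U_n$ consist of the triples $(\theta,P,Q)\in\Theta\times\mathcal F\times\mathcal F$ such that

$$E_P[g(x,\theta)]=0,\qquad H(P,P_0)\le\sqrt{a_n},\qquad H(Q,P)\le\varepsilon_n .$$

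Letting the center $P$ vary near $P_0$ allows a comparison with all estimators, without requiring Fisher consistency or regularity.

**Definition 3.1.** *The relative risk of an estimator $\hat\tau$ is*

$$\overline R(\hat\tau)=\lim_{b\to\infty}\limsup_{n\to\infty}\ \sup_{(\theta,P,Q)\in\mathcal U_n}\int b\wedge\frac{(\hat\tau-\tau(\theta))^2}{a_n^2B^*}\,dQ^{\otimes n},$$

*and $\underline R$ is defined with $\liminf$. For an estimator $\hat\theta$ we use $\hat\tau=\tau(\hat\theta)$. An estimator is called minimax if $\overline R=1$.*

The first theorem justifies this name.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\varepsilon_n\to0$.*

**(i)** *Every estimator has $\underline R\ge1$.*

**(ii)** *Two-step efficient GMM, with any fixed positive definite first-step weight, is minimax.*

**Remark 3.1.** This theorem serves as a benchmark. For $\varepsilon_n=r/\sqrt n$, the bound $na_n^2B^*=(1+4r^2)B^*$ is that of KOE. The optimality of efficient GMM in local neighborhoods of this shape is familiar from Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022).

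**Remark 3.2.** A uniform moment bound is also what the optimality of the MHDE rests on. Display (3.3) in the November 2011 version of KOE asks only for a finite moment, but their step (A.9) uses a uniform bound. Some such bound is necessary. For $g=x-\theta$ the MHDE is the sample mean, and a remote point mass of size $r^2/(2n)$ makes its relative risk infinite.

We now turn to general divergences.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, that $\phi$ is a divergence, and that $\varepsilon_n\to0$. Let $r_n=a_n+\min\{1,\Delta_n\}$.*

**(i)** *Uniformly over $\mathcal U_n$, $\tau(\hat\theta_\phi)-\tau(\theta)=O_p(r_n)$. If $\Delta_n/a_n\to0$, then $\hat\theta_\phi$ is minimax.*

**(ii)** *If $\Delta_n/a_n\to\infty$, then $\underline R(\hat\theta_\phi)=\infty$.*

**(iii)** *$\hat\theta_\phi$ is minimax for every sequence $\varepsilon_n\to0$ if and only if*

$$\liminf_{w\to\infty}\ \phi(w)/w^{\eta/(\eta-1)}>0 . \tag{3.1}$$

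**(iv)** *Suppose also that $\mu$ is real analytic near $\theta_0$ and $\omega(R)=O(R^{1/2})$. Then the rate in (i) is exact: along no subsequence is the error $o_p(r_n)$ uniformly over $\mathcal U_n$.*

**Remark 3.3.** Convexity gives $\phi(w)\ge\phi(2)(w-1)$ for $w\ge2$. Every divergence therefore has

$$\Delta_n=O\big(\varepsilon_n^{2/q}+\varepsilon_n^2n^{1/\eta}\big).$$

Hence all minimum divergence estimators are minimax when $\varepsilon_n=o(n^{-1/\eta})$, which includes $\varepsilon_n=r/\sqrt n$. The Hellinger divergence $2(\sqrt w-1)^2$ grows linearly and attains this upper bound. No divergence loses minimaxity at a radius of smaller order.

**Remark 3.4.** The classical argument for minimum distance estimators bounds the error by the modulus of continuity of the parameter over the set of fitted distributions. Here that set carries no tail restriction, and its Hellinger modulus does not tend to zero. A fitted distribution can be close to the data and still have very different moments. Condition (3.1) prevents this through Hölder's inequality. The same pairing of divergences with moments is used in distributionally robust optimization; see Duchi and Namkoong (2021).

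The last theorem describes the transition exactly when $\phi$ is regularly varying with index one, that is, when $\phi(\lambda w)/\phi(w)\to\lambda$ as $w\to\infty$ for every $\lambda>0$. This covers $\phi_\gamma$ for all $\gamma\le0$. Put

$$\beta_n=\frac{\phi(w_n)}{w_n-1},\qquad \rho_n=\frac{2\varepsilon_n(\kappa n)^{1/\eta}}{\beta_n}.$$

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, that the divergence $\phi$ is regularly varying with index one, and that $\varepsilon_n\to0$.*

**(i)** *If $\rho_n\to\rho\in[0,\infty]$, then $\underline R(\hat\theta_\phi)=\overline R(\hat\theta_\phi)=\mathcal R(\rho)$.*

**(ii)** *$\hat\theta_\phi$ is minimax if and only if $\limsup_n\rho_n\le\rho^*$.*

**Remark 3.5.** The function $\mathcal R$ does not depend on the model, on $\tau$ or on the degree of overidentification. Formula (2.2) also describes the least favorable perturbations. A share $1-\delta^2$ of the squared radius shifts the parameter undetectably, and a share $\delta^2$ violates the overidentifying restrictions. The slack $\kappa$ in the moment bound pays for a Poisson number of outliers, the largest of which has size $(\kappa n)^{1/\eta}M$. The estimator repairs part of the violation by loading weight on that outlier.

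**Remark 3.6.** The lower bounds in Theorem 3.2(ii), and in Theorem 3.3(i) for $\rho>0$, are proved with $P=P_0$. They therefore hold for the fixed-center criterion of KOE as well. They also apply to KOE's trimmed estimator. Its trimming level $m_n$ satisfies $nm_n^{-\eta}\to0$, so the probability that any observation is trimmed tends to zero uniformly over $\mathcal F$.

## 4. Examples

Substituting $\phi_\gamma$ into Theorems 3.2 and 3.3 gives the following table, under Assumptions 3.1 and 3.2. The orders of $\Delta_n$ refer to the case $n\varepsilon_n^2\to\infty$.

| Index | Order of $\Delta_n$ | Critical radius |
|---|---|---|
| $\gamma<0$ (EL, MHDE) | $\varepsilon_n^2n^{1/\eta}$ | $\dfrac{\rho^*}{-2\gamma}(\kappa n)^{-1/\eta}$ |
| $\gamma=0$ (ET) | $\varepsilon_n^2n^{1/\eta}/\log(n\varepsilon_n^2)$ | $\dfrac{\rho^*(\eta-2)}{2\eta}(\kappa n)^{-1/\eta}\log n$ |
| $0<\gamma<\frac1{\eta-1}$ | $\varepsilon_n^{2/(1+\gamma)}n^{1/\eta-\gamma/(1+\gamma)}$ | of order $n^{-\frac{1-\gamma(\eta-1)}{\eta(1-\gamma)}}$ |
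| $\gamma\ge\frac1{\eta-1}$ (includes CUE) | $\varepsilon_n^{2/q}$ | none |

In the first two rows, the estimator is minimax exactly when the upper limit of the ratio of $\varepsilon_n$ to the critical radius is at most one. In the third row only the order is determined. Under the conditions of Theorem 3.2(iv), the MHDE is uniformly consistent if and only if $\varepsilon_n=o(n^{-1/(2\eta)})$.

**Remark 4.1 (Lighter tails).** The reversal is not tied to polynomial moments. Add the restriction $E_Q[\Gamma(F)]\le K'$, where $\Gamma\ge0$ is finite and nondecreasing and $K'>E_{P_0}[\Gamma(F)]$. GMM still has $\overline R\le1$. For $\gamma<0$, the perturbation in Lemma A.6 has one outlier on average, and its size can exceed $1/\varepsilon_n$ by a factor that diverges arbitrarily slowly. The MHDE therefore still has infinite relative risk if $\varepsilon_nn^{1/\eta}\to\infty$ and $\Gamma(C/\varepsilon_n)=o(n)$ for every $C$. Under an exponential moment bound this happens when $\varepsilon_n\log n\to\infty$.

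**Remark 4.2 (A hybrid estimator).** The ETHD estimator of Antoine and Dovonon (2021) computes ET weights at each $\theta$ and minimizes their Hellinger cost. It was designed for robustness to both local and global misspecification. Under Assumptions 3.1 and 3.2, it too has $\underline R=\infty$ when $\varepsilon_n=n^{-s}$ with $0<s<1/\eta$. The proof is in A.1.5.

**Remark 4.3 (A repair).** Robustness does not require giving up EL. The divergence $\phi_{-1}(w)+(w-2)_+^2$ satisfies (3.1) for every $\eta>2$. Under $P_0$ the EL weights tend to one uniformly in probability (Newey and Smith (2004)). The modified estimator therefore solves the EL problem with probability tending to one. Modifications of this kind have been proposed before; see Ragusa (2011) and the discussion in Schennach (2007). Condition (3.1) says how much modification minimaxity requires.

## 5. Conclusion

In the models studied here, the robustness of a minimum divergence estimator over moment-bounded Hellinger neighborhoods is determined by what the divergence charges for a large weight. The Hellinger distance charges as little, in order of magnitude, as convexity allows. It is therefore among the first to lose minimaxity as the neighborhood grows, while GMM and CUE remain minimax at every vanishing radius. These are statements about first-order worst-case risk. They do not contradict simulations, such as those of KOE, in which the MHDE performs well under particular perturbations.

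# APPENDIX

## A.1 Proofs of Main Results

**Notation.** We write $a=a_n$ and $\varepsilon=\varepsilon_n$. Stochastic statements refer to $Q_n^{\otimes n}$, where $(\theta_n,P_n,Q_n)\in\mathcal U_n$ is an arbitrary sequence unless one is specified. All arguments apply along subsequences. Let

$$\bar g(\theta)=\mathbb E_n[g(x,\theta)],\quad \bar g=\bar g(\theta_n),\quad \Pi=I_m-G\Sigma^{-1}G',\quad e=-G\Sigma^{-1}\dot\tau/\sqrt{B^*}.$$

Then $|e|=1$ and $\Pi e=0$. For an index set $J$, $\mathbb E_n[h;J]=n^{-1}\sum_{i\in J}h_i$. For a feasible pair $(\theta,w)$ define

$$J=\{i:w_i>2\},\quad D_J=\mathbb E_n[\phi(w);J],\quad c=\mathbb E_n[(w-1)g(x,\theta);J],\quad S=\mathbb E_n[(w-1)F;J].$$

Note that $|c|\le S$. Unless stated otherwise, these symbols refer to the optimal pair $(\hat\theta,\hat w)$, whose cost is $\hat D$. Since $\phi(w)/(w-1)$ is nondecreasing on $(1,\infty)$,

$$\mathbb E_n[1;J]\le\mathbb E_n[w-1;J]\le D/\phi(2). \tag{A.1}$$

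For $J'\subset J$, Hölder's inequality gives

$$\mathbb E_n[(w-1)F;J']\le(\mathbb E_n[F^\eta])^{1/\eta}\,D^{1/q}\max_{i\in J'}\frac{w_i-1}{\phi(w_i)^{1/q}} . \tag{A.2}$$

### A.1.1. Proof of Lemma 2.1

The function $\Psi$ is continuous and nondecreasing. So $\mathcal R$ is nondecreasing and, by monotone convergence, left continuous. Taking $\delta=0$ gives $\mathcal R\ge1$.

Since $\Pr\{M>t\}\le-\log\Pr\{M\le t\}$, we have $E[M^\eta]\le I(M)\le1$, and hence $E[M^2]\le1$. Also $\Psi(x)\le\max_\sigma\sigma(1-\sigma/x)=x/4$. By Minkowski's inequality,

$$\mathcal R(\rho)^{1/2}\le\sup_\delta\big\{\sqrt{1-\delta^2}+\rho\delta^2/4\big\}.$$

The right side is finite, and it equals one for $\rho\le2$.

Finally, take $\delta=1$ and $M\in\{0,1\}$ with $\Pr\{M=0\}=\exp(-1)$. Then $I(M)=1$, so $\mathcal R(\rho)\ge(1-\exp(-1))\Psi(\rho)^2$. This is unbounded in $\rho$. It exceeds one at $\rho=6$, because $\sigma=3$ gives $\Psi(6)\ge\sqrt2$. ∎

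### A.1.2. Proof of Theorem 3.1

*Proof of (i).* For small $t\neq0$ let $\vartheta_t=\theta_0+t\Sigma^{-1}\dot\tau/\sqrt{B^*}$ and $k_t=(1,g(x,\vartheta_t)')'\,\mathbb I\{F\le|t|^{-1/2}\}$. Define $P^0=P_0$ and

$$\frac{dP^t}{dP_0}=1-(0,\mu(\vartheta_t)')\,\big(E_{P_0}[k_tk_t']\big)^{-1}k_t .$$

We have $E_{P_0}[k_tk_t']\to I_{m+1}$ and $\mu(\vartheta_t)=-te+o(t)$. The density therefore tends to one uniformly, and it equals $1+te'g(x,\theta_0)+o(t)$ in $L^2(P_0)$. By construction it integrates to one and $E_{P^t}[g(x,\vartheta_t)]=0$. Thus $P^t\in\mathcal F$ for small $t$, and the path is differentiable in quadratic mean at zero with unit information. Moreover, $\tau(\vartheta_t)=\tau(\theta_0)+t\sqrt{B^*}+o(t)$.

Pass to a subsequence on which $1/(a\sqrt n)\to s$ and $2\varepsilon/a\to r$, so that $s^2+r^2=1$. Fix $\alpha\in(0,1)$ and $h\in\mathbb R$. Take $Q=P^{h/\sqrt n}$ together with the two centers $P^t$, $t=h/\sqrt n\pm\alpha ra$. Their distance from $Q$ is $\alpha ra/2+o(a)$, and it is zero if $r=0$. Both triples therefore belong to $\mathcal U_n$ eventually.

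Let $Z=(\hat\tau-\tau(\vartheta_{h/\sqrt n}))/(a\sqrt{B^*})$ and $b'=b/2-1>0$. Up to a uniform $o(1)$ term, the average of the two losses is

$$\tfrac12\sum_\pm b\wedge(Z\pm\alpha r)^2\ \ge\ \tfrac b2\wedge(Z^2+\alpha^2r^2)\ \ge\ \alpha^2r^2+b'\wedge Z^2 .$$

We use the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11). For a path with unit information, a functional with unit derivative and a bowl-shaped loss, it bounds the supremum, over finite sets of $h$, of the lower limit of the maximum risk at scale $\sqrt n$. The lower bound is the expected loss of $N\sim N(0,1)$. Consequently, the lower limit of the maximum truncated risk is at least

$$\alpha^2r^2+E[b'\wedge\alpha^2s^2N^2]\ge\alpha^2E[b'\wedge N^2].$$

This bound does not depend on the subsequence. Let $b\to\infty$ and $\alpha\to1$.

*Proof of (ii).* By Lemma A.1, both GMM steps are consistent and the estimated variance tends to $I_m$. The first-order condition and Lemma A.1(ii) give $\hat\theta-\theta_n=-\Sigma^{-1}G'\bar g+o_p(a)$. Hence

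$$\tau(\hat\theta)-\tau(\theta_n)=\sqrt{B^*}\,e'\bar g+o_p(a). \tag{A.3}$$

The truncated loss is bounded and Lipschitz, and $E[(e'\bar g)^2]\le a^2(1+o(1))$ by Lemma A.1(iii). As the sequence in $\mathcal U_n$ is arbitrary, $\overline R\le1$. ∎

### A.1.3. Proof of Theorem 3.2

*Proof of (i).* The rate follows from Lemma A.4(i). If $\Delta_n=o(a)$, that lemma also gives $c=o_p(a)$. Then (A.8) reduces to (A.3), and $\overline R\le1$ follows as above.

*Proof of (ii).* Lemma A.6, with $t_n/\varepsilon\to\infty$ slowly, shows that the lower limit of the maximum truncated risk is at least $b/8$ for every $b$.

*Proof of (iii).* Under (3.1), $A_n$ is bounded and $\Delta_n=O(\varepsilon^{2/q})=o(a)$, so (i) applies. If (3.1) fails, the value of $A_n$ at radius $n^{-1/4}$ tends to infinity. Since $A_n$ is nondecreasing in the radius, we can choose $\varepsilon_n\ge n^{-1/4}$ tending to zero so slowly that $\varepsilon_n^{2/q-1}A_n\to\infty$. Then (ii) applies.

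*Proof of (iv).* Suppose the error is uniformly $o_p(r_n)$ along a subsequence. On a further subsequence, either $\Delta_n=O(a)$ or $\Delta_n/a\to\infty$. The first case contradicts Theorem 3.1(i). In the second case, the error is also uniformly $o_p(t_n)$ for some $t_n$ with $\varepsilon\ll t_n\ll\min\{1,\Delta_n\}$. This contradicts Lemma A.6. ∎

### A.1.4. Proof of Theorem 3.3

Part (ii) follows from part (i) and Lemma 2.1 by passing to subsequences, so we prove (i). Let $b_n=(\kappa n)^{1/\eta}$.

If $n\varepsilon^2$ is bounded, then $\rho_n\to0$ and $\Delta_n=o(a)$, and Theorem 3.2(i) applies. Assume therefore that $n\varepsilon^2\to\infty$, so that $a\sim2\varepsilon$.

The function $(w-1)/\phi(w)^{1/q}$ is regularly varying with index $1/\eta$. A locally bounded regularly varying function of positive index is asymptotic to its running maximum (Bingham, Goldie and Teugels (1987), Theorem 1.5.3). Hence, for each $\lambda\in(0,1]$,

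$$\max_{2\le w\le\lambda w_n}\frac{w-1}{\phi(w)^{1/q}}\sim\lambda^{1/\eta}A_n,\qquad \frac{\Delta_n}{\varepsilon}\sim\frac{\rho_n}{2\kappa^{1/\eta}} . \tag{A.4}$$

Theorem 3.2 now covers $\rho=0$ and $\rho=\infty$. Let $0<\rho<\infty$. Then $\Delta_n=O(a)$, and Lemma A.4(ii) applies.

*Upper bound.* Fix $\lambda\in(0,1)$. By (A.2) and (A.4), the indices with $2<\hat w_i\le\lambda w_n$ contribute at most $\lambda^{1/\eta}(1+o(1))O_p(\varepsilon)$ to $S$, where the $O_p$ term does not depend on $\lambda$. For the remaining indices in $J$,

$$\frac{\hat w_i-1}{\phi(\hat w_i)}\le\frac{\lambda w_n-1}{\phi(\lambda w_n)}\sim\frac1{\beta_n}.$$

The variable $M_n=\max_iF(x_i)/b_n$ is tight by Markov's inequality. Letting $\lambda\to0$ gives

$$|c|\le D_Jb_nM_n/\beta_n+o_p(\varepsilon). \tag{A.5}$$

Pass to a subsequence on which

$$\big(\bar g/(2\varepsilon),\ c/(2\varepsilon),\ D_J/(4\varepsilon^2),\ M_n\big)\xrightarrow{d}(\xi,C,V,M).$$

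By Lemma A.1(iii), $\xi$ is nonrandom and $|\xi|\le1$. Put $\delta=|\Pi\xi|$ and $z=|\Pi C|$. Then (A.5) and (A.10) give, almost surely,

$$|C|\le\rho MV,\qquad 0\le V\le z(\delta-z).$$

If $z=0$, then $C=0$. If $z>0$, put $\sigma=\rho M(\delta-z)$. We have $z\le|C|\le\sigma z$, so $1\le\sigma\le\rho\delta M$, and

$$|e'C|\le\sqrt{|C|^2-z^2}\le z\sqrt{\sigma^2-1}=\delta\Big(1-\frac{\sigma}{\rho\delta M}\Big)\sqrt{\sigma^2-1}\le\delta\,\Psi(\rho\delta M).$$

By (A.8), the normalized error converges in law to $e'(\xi+C)$. Its absolute value is at most $\sqrt{1-\delta^2}+\delta\Psi(\rho\delta M)$.

It remains to check that $I(M)\le1$. We have $\Pr\{M_n\le t\}=(1-Q_n\{F>tb_n\})^n$, and $nQ_n\{F>tb_n\}$ is bounded for each $t>0$. The latter therefore tends to $-\log\Pr\{M\le t\}$ for almost every $t$. By Fatou's lemma, for all $t_0,L>0$,

$$\int_{t_0}^\infty-\log\Pr\{M\le t\}\,\eta t^{\eta-1}dt\le\liminf_n\frac{E_{Q_n}[F^\eta;F>t_0b_n]}{\kappa}\le\frac{K-E_{P_0}[F^\eta;F\le L]}{\kappa}.$$

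The last step uses that $Q_n\to P_0$ in total variation. Let $L\to\infty$ and $t_0\to0$. This gives $I(M)\le1$, and hence $\overline R\le\mathcal R(\rho)$.

*Lower bound.* Fix $\alpha\in(0,1)$, $\delta\in(0,1]$ and a unit vector $f$ with $\Pi f=f$. Fix $0<t_1<\dots<t_k$ and $\nu_j>0$ with $\sum_j\nu_jt_j^\eta<1$. Let $M$ be the largest point of a Poisson process with mass $\nu_j$ at $t_j$.

Put $X_j=\rho\alpha\delta t_j$, and discard the indices with $X_j\le1$. This does not change $\Psi(\rho\alpha\delta M)$. For the other indices let $\sigma_j=\sigma(X_j)$. Apply Lemma A.5 with

$$\xi_n=2\alpha\varepsilon\big(\sqrt{1-\delta^2}\,e+\delta f\big),\qquad \pi_j=\frac{\nu_j}n,\qquad v_j=\frac{b_nt_j}{\sigma_j}\Big(\sqrt{\sigma_j^2-1}\;e-f\Big).$$

Its conditions hold because $|v_j|=b_nt_j$. The numbers of outliers of the different types converge to independent Poisson variables with means $\nu_j$.

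Put $d_n=2\alpha\delta\varepsilon$, and rescale the excess masses of that lemma to $z_j=s_jb_nt_j/(\sigma_jd_n)$. These are $O_p(1)$, since $S=O_p(\varepsilon)$. Lemma A.5 gives

$$\Pi(\bar g+c)=d_n\Big(1-\sum_jz_j\Big)f+o_p(\varepsilon),\qquad e'c=d_n\sum_jz_j\sqrt{\sigma_j^2-1}+o_p(\varepsilon). \tag{A.6}$$

By regular variation and monotonicity, $\phi(1+y(w_n-1))/\phi(w_n)\to y$ uniformly for bounded $y\ge0$. So excess mass $s=O_p(\varepsilon/b_n)=O_p(\varepsilon^2/\beta_n)$ on one observation costs $\beta_ns+o_p(\varepsilon^2)$. There are $O_p(1)$ outliers. Therefore (A.9) and (A.6) imply

$$\hat D/d_n^2\ge L(z)+o_p(1),\qquad L(z)=\tfrac12\Big(1-\sum_jz_j\Big)^2+\sum_j\lambda_jz_j ,$$

where

$$\lambda_j=\lim_n\frac{\beta_n\sigma_j}{d_nb_nt_j}=\frac{\sigma_j}{X_j}=\frac1{2-\sigma_j^{-2}} .$$

The numbers $\lambda_j$ lie in $(\frac12,1)$ and decrease strictly in $j$. Let $j^*$ be the largest type present in the sample. Among nonnegative vectors supported on the types present, $L$ has the unique minimizer $z^*$ whose only nonzero entry is $z^*_{j^*}=1-\lambda_{j^*}$. If there are no outliers, then $z=z^*=0$.

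Place the mass $s^*$ corresponding to $z^*$ on one outlier of type $j^*$. Lemma A.3, applied at $\tilde\theta=\theta_0-\Sigma^{-1}G'(\bar g+s^*v_{j^*})$, gives $\hat D/d_n^2\le L(z^*)+o_p(1)$. There are finitely many possible sets of types, and $L$ is continuous and coercive on the nonnegative orthant. Hence $z-z^*\to_p0$.

By (A.6), $e'c=d_n\Psi(X_{j^*})+o_p(\varepsilon)$, with leading term zero if there are no outliers. By (A.8), the normalized error converges in law to

$$\alpha\big\{\sqrt{1-\delta^2}+\delta\,\Psi(\rho\alpha\delta M)\big\}.$$

Every finitely valued $M$ with $I(M)<1$ has a representation of the form used here. Every $M$ with $I(M)\le1$ is an increasing limit of such variables, obtained by rounding down and multiplying by a factor slightly below one. Letting $b\to\infty$ and $\alpha\to1$, and using monotone convergence, we obtain $\underline R\ge\mathcal R(\rho)$. ∎

### A.1.5. Proof of the claim in Remark 4.2

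Use the construction of Lemma A.6 for $\phi_0$, with $T_n\le\varepsilon\log n$. Step 2 of that proof shows that, on $\mathcal E_n$, the ET weights at $\tilde\theta_n$ have cost $o_p(\varepsilon^2)$. Since $\phi_{-1/2}\le2\phi_0$, the ETHD pair is feasible with Hellinger cost $o_p(\varepsilon^2)$.

Lemmas A.2 and A.5, applied with $\phi_{-1/2}$, give (A.13) for this pair. By (A.1), its excess mass satisfies $sR_n=o_p(\varepsilon^2T_n/\bar s_n)=o_p(T_n\log n)$, which tends to zero. The estimator is thus consistent on $\mathcal E_n$, and Step 3 applies unchanged. ∎

## A.2 Auxiliary Lemmas

Assumption 3.1 is in force throughout. Assumption 3.2 is used in Lemmas A.5 and A.6.

**Lemma A.1.** *Let $\tilde\theta$ be any random sequence in $\Theta$.*

**(i)** *$\theta_n\to\theta_0$, $\mathbb E_n[F^\eta]=O_p(1)$ and $\sup_\Theta|\bar g(\theta)-\mu(\theta)|\to_p0$. In particular, $\bar g(\tilde\theta)\to_p0$ implies $\tilde\theta\to_p\theta_0$.*

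**(ii)** *If $\tilde\theta\to_p\theta_0$, then $\mathbb E_n[g(x,\tilde\theta)g(x,\tilde\theta)']\to_pI_m$, $\partial\bar g(\tilde\theta)/\partial\theta'\to_pG$, and $\bar g(\tilde\theta)=\bar g+(G+o_p(1))(\tilde\theta-\theta_n)$.*

**(iii)** *$|E\bar g|\le2\varepsilon(1+o(1))$ and $n\operatorname{Var}(\bar g)\to I_m$.*

**Proof.** Both $P_n$ and $Q_n$ tend to $P_0$ in total variation and belong to $\mathcal F$. By Hölder's inequality, $\int(1+F^2)|dQ_n-dP_0|\to0$, and likewise for $P_n$. Hence $\mu(\theta_n)\to0$ and $\theta_n\to\theta_0$. The second moment matrix of $g(x,\theta_n)$ then tends to $I_m$ under both measures. For any scalar function $h$, the Cauchy–Schwarz inequality gives

$$|E_Qh-E_Ph|\le H(P,Q)\big\{(E_Ph^2)^{1/2}+(E_Qh^2)^{1/2}\big\}. \tag{A.7}$$

Applying this to linear combinations of $g(x,\theta_n)$ proves (iii).

The bound on $\mathbb E_n[F^\eta]$ is Markov's inequality. Couple each $x_i$ with $x_i^0\sim P_0$ so that $\Pr\{x_i\ne x_i^0\}\to0$. By uniform integrability of $F^2$, the averages of $g$, $gg'$ and $\partial g/\partial\theta'$ in the two samples differ by $o_p(1)$, uniformly on $\Theta$ (on $\mathcal N$ for the derivative). The uniform law of large numbers for continuous, dominated functions applies to the second sample. This gives (i), and (ii) follows by integrating the derivative along a segment. ∎

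**Lemma A.2.** *If a random feasible pair $(\theta,w)$ has cost $D=O_p(a^2)$, then there is a vector $\ell$ with*

$$\bar g(\theta)+\ell+c=o_p(a),\qquad |\ell|^2\le(2+o(1))\,\big\|\mathbb E_n[g(x,\theta)g(x,\theta)']\big\|_{op}\,(D-D_J).$$

**Proof.** Let $\iota_n=1/\log(1/a)$ and $J_0=\{i:|w_i-1|\le\iota_n\}$. Put $\ell=\mathbb E_n[(w-1)g(x,\theta);J_0]$. The bound on $\ell$ follows from the Cauchy–Schwarz inequality and the behavior of $\phi$ near one.

Let $J_1$ contain the indices outside $J_0\cup J$. By Definition 2.1 and convexity, $(w-1)^2\le C\phi(w)$ for all $w\le2$ and some constant $C$. Thus $|w_i-1|^q\le C\phi(w_i)/\iota_n$ on $J_1$. Hölder's inequality gives

$$\mathbb E_n[|w-1|F;J_1]=O_p\big((a^2/\iota_n)^{1/q}\big)=o_p(a),$$

because $q<2$. The first assertion now follows from feasibility. ∎

**Lemma A.3.** *Let $\tilde\theta\to_p\theta_0$. Let $u_i\ge0$ be random numbers with $\mathbb E_n[\mathbb I\{u>0\}]=o_p(1)$ and $\mathbb E_n[u]=o_p(a)$. Suppose that $r=\mathbb E_n[(1+u)g(x,\tilde\theta)]=O_p(a)$. Then, with probability tending to one, there is a feasible pair $(\tilde\theta,w)$ with cost*

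$$\mathbb E_n[\phi(1+u)]+\tfrac12|r|^2+o_p(a^2).$$

**Proof.** Let $k_i=(1,g(x_i,\tilde\theta)')'\,\mathbb I\{u_i=0,\ F(x_i)\le a^{-1/2}\}$. The indicator removes a fraction $o_p(1)$ of the sample. By Lemma A.1 and Hölder's inequality, $\mathbb E_n[kk']\to_pI_{m+1}$. Put

$$\lambda=(\mathbb E_n[kk'])^{-1}(\mathbb E_n[u],r')',\qquad w_i=1+u_i-\lambda'k_i .$$

These weights are feasible at $\tilde\theta$, and $\max_i|\lambda'k_i|=O_p(a^{1/2})$. The terms $u_i$ and $\lambda'k_i$ are never both nonzero. The cost is therefore $\mathbb E_n[\phi(1+u)]+(\frac12+o_p(1))\lambda'\mathbb E_n[kk']\lambda$, which has the stated form. ∎

**Lemma A.4.** **(i)** *$\hat D=O_p(a^2)$, $S=O_p(\Delta_n)+o_p(a)$ and $\hat\theta-\theta_n=O_p(r_n)$.*

**(ii)** *If $\Delta_n=O(a)$, then*

$$\tau(\hat\theta)-\tau(\theta_n)=\sqrt{B^*}\,e'(\bar g+c)+o_p(a), \tag{A.8}$$

$$\hat D\ge D_J+\tfrac12|\Pi(\bar g+c)|^2+o_p(a^2), \tag{A.9}$$

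$$D_J\le|\Pi c|\,\big(|\Pi\bar g|-|\Pi c|\big)+o_p(a^2). \tag{A.10}$$

**Proof of (i).** Lemma A.3 with $u=0$ and $\tilde\theta=\theta_n$ gives $\hat D=O_p(a^2)$. Hence $\max_i\phi(\hat w_i)\le n\hat D=O_p(\phi(w_n))$. If $w>w_n$ and $\phi(w)\le C\phi(w_n)$, convexity gives $w-1\le C(w_n-1)$. The maximum in (A.2) is therefore $O_p(A_n)$, and $S=O_p(a^{2/q}A_n)$. This is $O_p(\Delta_n)$ when $n\varepsilon^2\ge\phi(2)$, and it is $O_p(n^{-1/q})=o_p(a)$ otherwise.

By Lemma A.2, $\bar g(\hat\theta)=O_p(a+\Delta_n)$. Along subsequences with $\Delta_n\to0$, Lemma A.1 gives consistency and then the stated rate. Along subsequences with $\Delta_n$ bounded away from zero, the rate follows from compactness of $\Theta$.

**Proof of (ii).** By part (i) and Lemmas A.1 and A.2,

$$\bar g+G(\hat\theta-\theta_n)+\ell+c=o_p(a),\qquad \hat D\ge D_J+\tfrac12|\ell|^2+o_p(a^2).$$

Applying $\Pi$ to the first relation gives $\Pi\ell=-\Pi(\bar g+c)+o_p(a)$. This proves (A.9).

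Fix $\lambda\in[0,1]$. We apply Lemma A.3 with

$$u_i=\lambda(\hat w_i-1)\mathbb I\{i\in J\},\qquad \tilde\theta=\theta_n-\Sigma^{-1}G'(\bar g+\lambda c).$$

The conditions on $u$ hold by (A.1). Replacing $\hat\theta$ by $\tilde\theta$ in the definition of $c$ changes it by at most $C_0S|\tilde\theta-\hat\theta|=o_p(a)$. Thus $r=\Pi(\bar g+\lambda c)+o_p(a)$. Convexity gives $\mathbb E_n[\phi(1+u)]\le\lambda D_J$, so

$$\hat D\le\lambda D_J+\tfrac12|\Pi(\bar g+\lambda c)|^2+o_p(a^2). \tag{A.11}$$

With $\lambda=1$ we obtain $|\ell|^2\le|\Pi\ell|^2+o_p(a^2)$, which means that $G'\ell=o_p(a)$. Hence $\hat\theta-\theta_n=-\Sigma^{-1}G'(\bar g+c)+o_p(a)$, and (A.8) follows.

For $\lambda<1$, combine (A.9) with (A.11) and divide by $1-\lambda$. This gives

$$D_J\le-\bar g'\Pi c-\tfrac{1+\lambda}2|\Pi c|^2+o_p(a^2).$$

Since $c=O_p(a)$, letting $\lambda\to1$ proves (A.10). ∎

**Lemma A.5.** *Suppose $n\varepsilon^2\to\infty$. Let $|\xi_n|\le2\alpha\varepsilon$ for some $\alpha<1$. Let $v_j$ and $\pi_j$, $j=1,\dots,k$, depend on $n$, with*

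$$|v_j|\to\infty,\qquad \pi_j=o(\varepsilon^2),\qquad \limsup_n\sum_j\pi_j|v_j|^\eta<\kappa .$$

*Let $Q_n$ draw the point $x_{v_j}$, called an outlier of type $j$, with probability $\pi_j$. Otherwise let it draw from the law $\tilde P$ whose $P_0$-density is proportional to $(1+\xi_n'g(x,\theta_0))\mathbb I\{F\le\varepsilon^{-2/\eta}\}$. Then $(\theta_0,P_0,Q_n)\in\mathcal U_n$ eventually, and:*

**(i)** *If $\tilde\theta\to_p\theta_0$, then $\bar g(\tilde\theta)=\mu(\tilde\theta)+\xi_n+o_p(\varepsilon)$.*

**(ii)** *Every feasible pair with cost $O_p(\varepsilon^2)$ satisfies $c=\sum_js_j\,g(x_{v_j},\theta)+o_p(\varepsilon)$. Here the excess mass $s_j$ is the sum of $(w_i-1)/n$ over the outliers of type $j$ that belong to $J$.*

**Proof.** Let $L=\varepsilon^{-2/\eta}$. Then

$$\varepsilon L\to0,\qquad P_0\{F>L\}=o(\varepsilon^2),\qquad E_{P_0}[F;F>L]=o(\varepsilon).$$

The density of $\tilde P$ is therefore nonnegative and at most $1+o(1)$. Its square root is $1+\frac12\xi_n'g(x,\theta_0)+o(\varepsilon)$ in $L^2(P_0)$, and $E_{\tilde P}[g(x,\theta_0)]=\xi_n+o(\varepsilon)$. Thus, eventually,

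$$H(Q_n,P_0)\le\alpha\varepsilon+o(\varepsilon)+\Big(2\sum_j\pi_j\Big)^{1/2}\le\varepsilon .$$

Assumption 3.2 and the condition on $\sum_j\pi_j|v_j|^\eta$ give $Q_n\in\mathcal F$ eventually.

Since $\pi_j|v_j|=O(\pi_j^{1/q})=o(\varepsilon)$, we have $E_{Q_n}[g(x,\theta_0)]=\xi_n+o(\varepsilon)$. Applying (A.7) to $g(x,\theta)-g(x,\theta_0)$ gives, uniformly on $\mathcal N$,

$$E_{Q_n}[g(x,\theta)]=\mu(\theta)+\xi_n+o(\varepsilon)+O(\varepsilon|\theta-\theta_0|).$$

On $\mathcal N$ the functions $g(\cdot,\theta)$ have envelope $F$ and Lipschitz coefficient $C_0F$, both bounded in $L^2(Q_n)$. The expected supremum of the empirical process of such a class is bounded (van der Vaart (1998), Example 19.7 and Corollary 19.35). Hence

$$\sup_{\mathcal N}|\bar g(\theta)-E_{Q_n}g(x,\theta)|=O_p(n^{-1/2})=o_p(\varepsilon),$$

which proves (i). By (A.1), the observations drawn from $\tilde P$ contribute at most $LD/\phi(2)=o_p(\varepsilon)$ to $c$. This proves (ii). ∎

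**Lemma A.6.** *Suppose $\Delta_n/a\to\infty$, and let $\varepsilon\ll t_n\ll\min\{1,\Delta_n\}$. Assume either that $t_n/\varepsilon$ diverges slowly enough, or that the additional conditions of Theorem 3.2(iv) hold. Then there are $Q_n$, with $(\theta_0,P_0,Q_n)\in\mathcal U_n$ eventually, such that*

$$\liminf_n\ Q_n^{\otimes n}\big\{\tau(\hat\theta)-\tau(\theta_0)\ge\sqrt{B^*}\,t_n/3\big\}\ge1/8 .$$

**Proof.** *Step 1: the perturbation.* By the inverse function theorem, $y=(I_m-\Pi)\mu(\theta)$ is a coordinate system near $\theta_0$, with values in the range of $G$. In these coordinates,

$$\mu(\theta)=y+\chi(y),\qquad \tau(\theta)-\tau(\theta_0)=-\sqrt{B^*}\,e'y+o(|y|).$$

Here $\chi$ is continuously differentiable, takes values in the range of $\Pi$, and vanishes at zero together with its derivative.

Let $\tilde\theta_n$ have coordinate $-t_ne$. Choose a unit vector $f_n$ in the range of $\Pi$ with $\chi(-t_ne)=-|\chi(-t_ne)|f_n$. Put

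$$\xi_n=\varepsilon f_n,\qquad h_n=\mu(\tilde\theta_n)+\xi_n,$$

so that $|h_n|\sim t_n$.

Let $w^*$ attain the maximum in (2.1). The hypothesis forces $A_n\to\infty$. Hence $w^*\to\infty$ and $n\varepsilon^2\ge\phi(w^*)\to\infty$. Choose $T_n$ with $t_n\ll T_n\ll\min\{1,\Delta_n\}$, and define

$$\pi=\frac{\varepsilon^2}{\phi(w^*)},\qquad \bar s_n=\pi(w^*-1),\qquad R_n=\frac{T_n}{\bar s_n},\qquad v=-R_n\frac{h_n}{|h_n|}.$$

Then $1/n\le\pi=o(\varepsilon^2)$ and $R_n\ge\phi(2)T_n/\varepsilon^2\gg1/\varepsilon$. Also $\pi R_n^\eta=(T_n/\Delta_n)^\eta\to0$. Let $Q_n$ be the law in Lemma A.5 with this single type of outlier.

We claim that

$$t_n\,\frac{\omega(R_n)}{R_n}=o(\varepsilon),\qquad \inf_{0\le z\le1}f_n'\{\chi(-zt_ne)-z\chi(-t_ne)\}\ge-o(\varepsilon). \tag{A.12}$$

Both statements hold if $t_n/\varepsilon$ diverges slowly enough, because $\sup_{R\ge1/\varepsilon}\omega(R)/R\to0$ and $\chi(y)=o(|y|)$.

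Under the conditions of Theorem 3.2(iv), the first follows from $t_nR_n^{-1/2}=O(\varepsilon\sqrt{t_n})$. For the second, $|\chi(-te)|^2/t^2$ is analytic, nonnegative and zero at $t=0$. It is therefore nondecreasing for small $t>0$. Thus $|\chi(-zt_ne)|\le z|\chi(-t_ne)|$, and the infimum is nonnegative by the choice of $f_n$.

*Step 2: the optimal cost is small.* Let $N$ be the number of outliers and $\mathcal E_n=\{N\ge n\pi/2\}$. Since $n\pi\ge1$, the Paley–Zygmund inequality gives $\Pr(\mathcal E_n)\ge1/8$. The rest of the argument takes place on $\mathcal E_n$.

Spread the mass $s_n=|h_n|/R_n=o(\bar s_n)$ evenly over the outliers. Each receives $u_i=ns_n/N\le w^*-1$. By convexity,

$$\mathbb E_n[\phi(1+u)]\le\frac{s_n\phi(w^*)}{w^*-1}=\frac{s_n}{\bar s_n}\varepsilon^2=o(\varepsilon^2).$$

By Lemma A.5(i) and (A.12),

$$\mathbb E_n[(1+u)g(x,\tilde\theta_n)]=h_n+s_nv+o_p(\varepsilon)=o_p(\varepsilon).$$

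Lemma A.3 now gives a feasible pair at $\tilde\theta_n$ with cost $o_p(\varepsilon^2)$. In particular, $\hat D=o_p(\varepsilon^2)$.

Let $s\ge0$ be the excess mass of the optimal pair on the outliers. Lemmas A.2 and A.5(ii) give

$$\bar g(\hat\theta)+s\,g(x_v,\hat\theta)=o_p(\varepsilon). \tag{A.13}$$

Jensen's inequality gives $(N/n)\phi(1+ns/N)\le\hat D$, whereas $(N/n)\phi(w^*)\ge\varepsilon^2/2$. Outside an event of vanishing probability, it follows that $s\le(N/n)(w^*-1)=O_p(\bar s_n)$. Hence $sR_n=O_p(T_n)\to0$. By (A.13) and Lemma A.1(i), $\hat\theta\to_p\theta_0$.

*Step 3: the estimate is displaced.* Put $z=s/s_n$. By (A.13), Lemma A.5(i) and (A.12),

$$\mu(\hat\theta)+\xi_n-zh_n=(1+z)\,o_p(\varepsilon).$$

Let $\hat y$ be the coordinate of $\hat\theta$. Projecting on the range of $G$ and on $f_n$ gives

$$\hat y=-zt_ne+(1+z)o_p(\varepsilon),$$

$$f_n'\{\chi(\hat y)-z\chi(-t_ne)\}+(1-z)\varepsilon=(1+z)o_p(\varepsilon).$$

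Suppose $z\le1/2$. Since $\chi$ is locally Lipschitz, the first equation and (A.12) make the left side of the second at least $\varepsilon/2-o_p(\varepsilon)$. The event $\mathcal E_n\cap\{z\le1/2\}$ therefore has vanishing probability.

When $z>1/2$, the first equation gives $\hat y=-zt_n(e+o_p(1))$. Consequently,

$$\tau(\hat\theta)-\tau(\theta_0)=\sqrt{B^*}\,zt_n(1+o_p(1)),$$

and the lemma follows. ∎
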